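\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remarks}{Remarks}[section]
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Pt}{\bar\Phi}
\newcommand{\fin}{\mathrm{f}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Limits of Hard-Decision Frame Synchronization under Intersymbol Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the energy needed to locate a sync word that starts in one of $A$ slots when the receiver makes hard decisions. For the AWGN channel, Sundaram, Jalihal and Ramaiyan showed that one comparator and a word of finite length attain the unquantized synchronization threshold. We determine how far this extends to real Gaussian channels with a known finite impulse response. The comparator levels may be optimized, but are the same in every slot. One comparator is lossless if and only if the channel gain peaks at frequency zero. Its energy penalty is never more than $\pi/2$ (1.96~dB), and the two-tap channel $(1,-1)$ incurs exactly this penalty. For words of bounded length, the supremum of the penalty over all channels is an explicit constant, about 5.81~dB. Some finite number of comparators is lossless if and only if the gain peaks at a rational multiple of $2\pi$. The results for unrestricted length also hold for the capacity per unit energy. Thus the 2~dB hard-decision loss, which Koch and Lapidoth removed on the memoryless channel, can return in full under intersymbol interference.
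\end{abstract}

\section{Introduction}
In frame synchronization, a receiver searches its input for a known word \cite{Massey}. In the asynchronous version of the problem, the word is sent once, at a random time in a long idle period \cite{CTW}. This models a sensor that reports rare events. The sensor should spend little energy on the word, and the receiver, which is always listening, should be simple.

Sundaram, Jalihal and Ramaiyan \cite{SJR} showed that these aims are compatible on the AWGN channel. With $A$ possible starting slots and noise variance $\sigma^2$, an energy of about $2\sigma^2\ln A$ suffices. It still suffices if each sample is reduced to one bit by a comparator, and if the word has fixed length. They leave wireless channel models for future work.

We determine the extent to which these conclusions survive intersymbol interference (ISI). We consider real channels with finitely many known taps, and comparators whose levels do not change from slot to slot. We find the exact worst-case penalty of one comparator, both for long and for short words (Theorem~\ref{thm:worst}). For every $k$, we also characterize the channels on which $k$ comparators have no penalty (Theorem~\ref{thm:lossless}).

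\subsubsection*{Related Literature}
Chandar, Tchamkerten and Wornell \cite{CTW} found the synchronization threshold of a discrete memoryless channel. Later work treats the cost of asynchronous transmission \cite{CTT}, finite blocklength \cite{Polyanskiy,LT} and memoryless fading \cite{SJRfading}. These papers concern memoryless channels.

For synchronous communication, a sign quantizer reduces the capacity per unit energy of the AWGN channel by the factor $2/\pi$ \cite{VO}. The closest work to ours, apart from \cite{SJR}, is that of Koch and Lapidoth \cite{KL}. They proved that this loss disappears if the comparator level is large and the input consists of rare strong pulses. They also showed that such inputs are necessary, and that a loss remains under noncoherent Rayleigh fading. Ganti, Thangaraj and Mondal \cite{GTM} approximate the capacity of ISI channels with one-bit outputs. We are not aware of an earlier determination of the energy penalty under ISI with optimized levels.

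Our starting formula, Theorem~\ref{thm:formula}(a), is a block form of Verd\'u's formula for the capacity per unit cost \cite{Verdu}. It is a supremum over words of all lengths, and our main work is to bound this supremum sharply.

\section{System Set-up}
\label{sec:setup}
A sync word $\bs=(s_1,\dots,s_N)\in\mathbb R^N$ of energy $E=\|\bs\|^2$ starts at a time $v$ that is uniform on $\{1,\dots,A\}$. We put $s_n=0$ for all other indices. The channel input is $x_n=s_{n-v+1}$, and the output is
\[
y_n=\sum_{j=0}^{L}h_jx_{n-j}+w_n .
\]
The real taps $h=(h_0,\dots,h_L)\ne0$ are fixed and known. The $w_n$ are independent standard Gaussian variables. For noise variance $\sigma^2$, every synchronization threshold below is divided by $\sigma^2$. We write $\bu=h*\bs$ for the noiseless response, and
\begin{gather*}
H(\omega)=\sum_jh_je^{-ij\omega},\qquad G=\max_\omega|H(\omega)|^2,\\
\Omega=\{\omega:|H(\omega)|^2=G\}.
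\end{gather*}
We call $\Omega$ the set of peak frequencies. By Parseval's identity, $\|\bu\|^2\le G\|\bs\|^2$. Long truncated sinusoids at a peak frequency show that the constant $G$ is best possible.

A receiver with $k$ comparators has real \emph{levels} $\tau_1,\dots,\tau_k$. In slot $n$ it observes only $q(y_n)$, the list of bits $\mathbf 1\{y_n>\tau_j\}$. The levels may depend on $A$ and $h$, but not on $n$. The model of \cite[Sec.~V]{SJR} has $h=(1)$ and $k=1$. A decoder $\hat v$ is \emph{sequential} if the event $\{\hat v=t\}$ depends only on observations up to slot $t+N-1$.

\begin{definition}
A number $\beta>0$ is achievable if there are words, levels and sequential decoders, indexed by $A$, such that $E_A\le(\ln A)/\beta$ and $\Pb(\hat v\ne v)\to0$ as $A\to\infty$. The synchronization threshold $\beta_k$ is the supremum of the numbers achievable with $k$ comparators. The finite-length threshold $\beta^{\fin}$ is the supremum of those achievable with one comparator and $\sup_AN_A<\infty$.
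\end{definition}

Without quantization the threshold is $G/2$ (Lemma~\ref{lem:benchmark}). We therefore define the efficiencies
\[
\eta_k=2\beta_k/G,\qquad \eta^{\fin}=2\beta^{\fin}/G .
\]
Their reciprocals are the energy penalties, and efficiency $1$ is called \emph{lossless}. In this notation, \cite{SJR} shows that $\eta^{\fin}=\eta_1=1$ for $h=(1)$.

Let $\phi$, $\Phi$ and $\Pt=1-\Phi$ be the standard Gaussian density, distribution function and tail. For $t\geq0$ we use
\[
e^{-(t+1)^2/2-1}\le\phi(t+1)\le\Pt(t)\le e^{-t^2/2}.
\]
Let $D_q(x)$ be the Kullback--Leibler divergence of $q(x+w)$ from $q(w)$, where $w$ is standard Gaussian. For one comparator at level $\tau$ we write $D_\tau(x)$. By data processing, $D_q(x)\le x^2/2$.

\section{Motivation}
The receiver of \cite{SJR} is lossless because the sender can place every received sample just above a high level $\tau$. Such a sample contributes about $\tau^2/2$ nats of evidence. A sample well above the level contributes no more, and one well below it contributes almost nothing.

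Under ISI, the waveform that passes through the channel best is a sinusoid at a peak frequency. Its samples cannot in general all lie just above one level. On the channel $(1,-1)$, for example, the best waveform alternates in sign. A strong alternating word with a high level wastes its negative samples and has efficiency $1/2$. A long, weak alternating word with level zero has efficiency $2/\pi$. On the memoryless channel, moving the level away from zero recovers the whole loss. We will show that on this channel no choice of level and word recovers any of it.

\section{A General Framework for Quantized Frame Detection}
\label{sec:framework}
Define
\begin{equation}
\kappa(h)=\sup_{\bs\ne0}\frac{|\{n:u_n\ge1\}|}{\|\bs\|^2},
\label{eq:kappa}
\end{equation}
where $\bs$ ranges over words of all finite lengths. By scaling,
\begin{equation}
\lambda^2\,|\{n:u_n\ge\lambda\}|\le\kappa(h)\|\bs\|^2\qquad(\lambda>0).
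\label{eq:weak}
\end{equation}

\begin{theorem}
\label{thm:formula}
For every $h$ the following hold.
\begin{enumerate}
\item[(a)] With the supremum over all nonzero words and all quantizers $q$ with $k$ comparators,
\begin{equation}
\beta_k=\sup_{q,\bs}\frac{\sum_nD_q(u_n)}{\|\bs\|^2}.
\label{eq:formula}
\end{equation}
\item[(b)] $\beta^{\fin}=\kappa(h)/2$. No larger number is achievable with one comparator and $N_A=o(\ln A)$.
\end{enumerate}
Both upper bounds also hold for non-sequential decoders.
\end{theorem}

\begin{remarks}\end{remarks}
\begin{enumerate}
\item The word used for (a) follows the plan of \cite{CTW}: a short marker fixes the exact timing, and a long repetitive part rejects noise. The decoder for (b) adapts that of \cite[Lemma~2]{SJR}.
\item Part (b) identifies $2\beta^{\fin}$ with the best constant in the one-sided weak-type inequality \eqref{eq:weak}. The unquantized receiver is governed by the strong-type constant $G$.
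\end{enumerate}

\begin{IEEEproof}
\textit{Converse:} Let $P_v$ be the law of all the observations given $v$, and let $P_\circ$ be their law under noise alone. The mutual information between $v$ and the observations is at most the average of $D(P_v\|P_\circ)$. Fano's inequality therefore gives, for any decoder,
\begin{equation}
\begin{split}
\Pb(\hat v=v)\ln A-\ln2&\le\frac1A\sum_vD(P_v\|P_\circ)\\
&=\sum_nD_q(u_n).
\end{split}
\label{eq:fano}
\end{equation}
This proves the upper bound in (a).

For (b), we may assume $\tau\ge0$ by changing all signs. Dropping the entropy term from the binary divergence gives
\[
D_\tau(x)\le\Pt(\tau-x)\ln\frac1{\Pt(\tau)}+\ln2 .
\]
Fix $0<\delta<1$. If $x<(1-\delta)\tau$, then $\Pt(\tau-x)\le\Pt(\delta\tau)$, and the right side is bounded uniformly in $\tau$. Hence there is a constant $C_\delta$ such that, for all $x$ and all $\tau\ge0$,
\[
D_\tau(x)\le(1+\delta)\frac{\tau^2}2\mathbf 1\{x\ge(1-\delta)\tau\}+C_\delta .
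\]
At most $N+L$ of the $u_n$ are nonzero, so \eqref{eq:weak} gives
\[
\sum_nD_\tau(u_n)\le\frac{1+\delta}{(1-\delta)^2}\,\frac{\kappa(h)}2E+C_\delta(N+L).
\]
Insert this in \eqref{eq:fano}, use $N=o(\ln A)$, and let $\delta\to0$.

\textit{Error events:} Each decoder below tests the window $t,\dots,t+N-1$ and declares the first $t$ that passes. An error requires one of three events:
\begin{itemize}
\item $\mathcal E_1$: some $t\le v-N$ passes. Such a window contains only noise.
\item $\mathcal E_2$: some $t$ with $v-N<t<v$ passes.
\item $\mathcal E_3$: the window at $t=v$ fails.
\end{itemize}

\textit{Codeword for (a):} Fix $q$ and a nonzero word $\bb$. Pad $\bb$ with zeros to a length $K$ such that $\bu=h*\bb$ is supported in $\{1,\dots,K\}$. Let $I=\sum_nD_q(u_n)>0$ and $0<\beta<I/\|\bb\|^2$. Choose $\delta>0$ with $I-2\delta>\beta\|\bb\|^2$, and put
\[
m=\lceil(\ln A)/(I-2\delta)\rceil,\qquad r=\lceil\sqrt m\,\rceil .
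\]
The word consists of the blocks $\xi_1\bb,\dots,\xi_r\bb$ followed by $m$ copies of $\bb$. Here the $\xi_i$ are independent fair bits known to the decoder. The length is $N=(r+m)K$, and for large $A$ the energy is at most $(\ln A)/\beta$.

\textit{Decoder for (a):} Let $n_0$ be the first index with $u_{n_0}\ne0$. Put
\begin{align*}
\Delta&=|\Pt(\tau_1-u_{n_0})-\Pt(\tau_1)|>0,\\
\psi_{t,i}&=\mathbf 1\{y_{t+(i-1)K+n_0-1}>\tau_1\}.
\end{align*}
A window passes if it meets two conditions. First, the log-likelihood ratio of its last $mK$ observations, for $m$ copies of $\bb$ against noise, is at least $m(I-\delta)$. Second,
\begin{equation}
\sgn(u_{n_0})\sum_{i=1}^r(2\xi_i-1)\psi_{t,i}\ge r\Delta/4 .
\label{eq:marker}
\end{equation}

\textit{Performance evaluation for (a):} A likelihood ratio has mean $1$ under noise. Markov's inequality gives
\[
\Pb(\mathcal E_1)\le Ae^{-m(I-\delta)}\le e^{-m\delta}.
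\]
If $t<v$, the slot read by $\psi_{t,i}$ precedes the first nonzero response sample of block $i$. So $\psi_{t,i}$ is a function of the noise and of $\xi_1,\dots,\xi_{i-1}$. The terms in \eqref{eq:marker} are then martingale differences bounded by $1$. Azuma's inequality gives
\[
\Pb(\mathcal E_2)\le Ne^{-r\Delta^2/32}\to0 .
\]
At $t=v$, the two statistics are sums of bounded i.i.d.\ terms with means $I$ and $\Delta/2$, respectively. Hence $\Pb(\mathcal E_3)\to0$. For each $A$, some fixed choice of the $\xi_i$ does at least as well as the average. This proves (a).

\textit{Codeword and decoder for (b):} Fix $\bb$ such that $T=\{n:(h*\bb)_n\ge1\}$ is nonempty. Pad it to a length $N$ that contains its response. Take $0<\delta<1/2$ so small that $(h*\bb)_n<1-2\delta$ for every $n\notin T$. Send $a\bb$ and use the level $\tau=(1-\delta)a$, where
\[
|T|(1-2\delta)^2a^2/2=\ln A .
\]
A window passes if $y_{t+n-1}>\tau$ for all $n\in T$.

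\textit{Performance evaluation for (b):} We have $\Pb(\mathcal E_1)\le Ae^{-|T|\tau^2/2}\to0$. If $t<v$, the sample in slot $t+\min T-1$ has mean below $(1-2\delta)a$. Hence $\Pb(\mathcal E_2)\le N\Pt(\delta a)\to0$. The same bound holds for $\Pb(\mathcal E_3)$. Finally,
\[
(\ln A)/E=(1-2\delta)^2|T|/(2\|\bb\|^2),
\]
which can be made arbitrarily close to $\kappa(h)/2$.
\end{IEEEproof}

\begin{corollary}
\label{cor:capacity}
The threshold $\beta_k$ equals the capacity per unit energy of the synchronous channel with $k$ comparators, where the levels are chosen with the code and are the same in every slot.
\end{corollary}
\begin{IEEEproof}
Consider a code with $A$ messages and codeword energies at most $E$. The argument for \eqref{eq:fano}, with $v$ as the message, bounds the left side of \eqref{eq:fano} by $\beta_kE$. Conversely, the $A$ shifts of a sync word form such a code.
\end{IEEEproof}

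The next lemma justifies the benchmark $G/2$. It also shows that our converses need the restriction on the levels.

\begin{lemma}
\label{lem:benchmark}
Without quantization the synchronization threshold is $G/2$. The same threshold is attained with words of bounded length and one comparator, if its level may depend on its earlier outputs.
\end{lemma}
\begin{IEEEproof}
The converse is \eqref{eq:fano} with $u_n^2/2$ in place of $D_q(u_n)$.

For achievability, fix $0<\delta<1$ and a word $\bb$ with $\|h*\bb\|^2/\|\bb\|^2$ close to $G$. Pad it to a length $N$ that contains $\bu=h*\bb$, and send $a\bb$. Say that a sample $y$ \emph{matches} a position $n$ with $u_n\ne0$ if $y/(au_n)>1-\delta$. One comparator can test this.

Let $n_0$ be the first such position. From slot $n_0$ on, the receiver waits for a sample that matches $n_0$. If this occurs in slot $t+n_0-1$, it tests slot $t+n-1$ against each later position $n$ with $u_n\neq0$. It declares $t$ if all of them match, and otherwise resumes waiting.

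An attempt with $t\le v-N$ ends before slot $v$. The probability that any such attempt succeeds is at most $Ae^{-(1-\delta)^2a^2\|\bu\|^2/2}$. As $a\to\infty$, with probability tending to $1$ no attempt starts with $v-N<t<v$, and all samples of the true word match. So every $\beta<(1-\delta)^2\|\bu\|^2/(2\|\bb\|^2)$ is achievable.
\end{IEEEproof}

\begin{remarks}\end{remarks}
\begin{enumerate}
\item In contrast, a schedule of quantizers $q_t$ fixed in advance does not raise the synchronization threshold above $\beta_k$ when $N_A=o(A)$. The average in \eqref{eq:fano} is then at most
\[
\frac1A\sum_{t=1}^{A+N+L}\sum_nD_{q_t}(u_n)\le\frac{A+N+L}{A}\,\beta_kE .
\]
\end{enumerate}

\section{Trade-off in the ISI Channel}
\subsection{Worst-Case Loss of One Comparator}
Define
\[
c_*=\max_{0\le\theta\le\pi/2}\frac{2\theta}{\pi}\cos^2\theta\approx0.262 .
\]
The maximum occurs where $2\theta\tan\theta=1$, and $1/c_*$ is about 5.81~dB.

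\begin{theorem}
\label{thm:worst}
The efficiency of one comparator satisfies the following.
\begin{enumerate}
\item[(a)] For every $h$, $\eta_1\ge2/\pi$ and $\eta^{\fin}\ge c_*$.
\item[(b)] If $(-1)^jh_j\ge0$ for all $j$ and $\sum_jh_j=0$, then $\eta_1=2/\pi$ and $\eta^{\fin}=1/2$. This includes $h=(1,-1)$.
\item[(c)] The infimum of $\eta^{\fin}$ over all $h$ equals $c_*$.
\end{enumerate}
\end{theorem}

The converse in (b) rests on the next inequality. It says that a comparator can respond more strongly to inputs of one sign only by responding less to the other. Write $x_\pm=\max\{\pm x,0\}$.

\begin{lemma}
\label{lem:twosided}
For every $\tau$ there are $c_+,c_-\ge0$ with $c_++c_-\le2/\pi$ such that
\[
D_\tau(x)\le c_+x_+^2+c_-x_-^2\qquad\text{for all }x\in\mathbb R .
\]
\end{lemma}
\begin{IEEEproof}
Since $D_{-\tau}(x)=D_\tau(-x)$, we may assume $\tau\ge0$. Differentiating the binary divergence gives
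\begin{equation}
D_\tau'(x)=\phi(x-\tau)\int_{-\tau}^{x-\tau}\frac{\phi(t)}{\Phi(t)\Pt(t)}\,dt .
\label{eq:derivative}
\end{equation}
We use P\'olya's inequality \cite{Polya},
\[
4\Phi(t)\Pt(t)\ge e^{-2t^2/\pi}.
\]
It states that the square $[-|t|,|t|]^2$ has no more standard Gaussian measure than the centred disc of equal area. The integrand in \eqref{eq:derivative} is therefore at most $4\phi(0)e^{\mu t^2}$, where $\mu=2/\pi-1/2\in(0,1/6)$. Hence
\[
|D_\tau'(x)|\le\frac2\pi|x|\,e^{-(x-\tau)^2/2+\mu\max\{\tau^2,(x-\tau)^2\}} .
\]
For $x>0$ the exponent is at most $\mu\tau^2$. For $x<0$ it equals $-(1/2-\mu)(x-\tau)^2$, which is at most $-2\mu\tau^2$.

Integrate from $0$, and recall that $D_\tau(x)\le x^2/2$. With $r=\min\{e^{\mu\tau^2},\pi/2\}$, we may take
\[
c_+=r/\pi,\qquad c_-=r^{-2}/\pi .
\]
It remains to check that $r+r^{-2}\le2$. This is equivalent to $(r-1)(r^2-r-1)\le0$, which holds because $1\le r\le\pi/2<(1+\sqrt5)/2$.
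\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:worst}]
\textit{Part (a):} By \eqref{eq:derivative}, $D_0(x)=x^2/\pi+o(x^2)$ as $x\to0$. Use the level $0$ and the word $a\bs$ in \eqref{eq:formula}, and let $a\to0$. This gives $\beta_1\ge\|\bu\|^2/(\pi\|\bs\|^2)$ for every $\bs$. Hence $\beta_1\ge G/\pi$.

Next, let $\omega\in\Omega$ and $s_n=\cos(\omega n+\varphi)$ for $1\le n\le m$, with $\varphi$ uniform on $[0,2\pi)$. Then $\Ex\|\bs\|^2=m/2$. For $L<n\le m$,
\[
u_n=\sqrt G\cos(\omega n+\varphi+\arg H(\omega)),
\]
so $u_n\ge\sqrt G\cos\theta$ with probability $\theta/\pi$, for any $0<\theta<\pi/2$. Taking expectations in \eqref{eq:weak} gives
\[
G\cos^2\theta\,(m-L)\theta/\pi\le\kappa(h)m/2 .
\]
Let $m\to\infty$ and optimize $\theta$ to obtain $\kappa(h)\ge c_*G$.

\textit{Part (b):} Let $\ell=\sum_j|h_j|$. Then $H(\pi)=\ell$, so $G=\ell^2$. Any function $F(x)=c_+x_+^2+c_-x_-^2$ with $c_\pm\geq0$ is convex and positively homogeneous of degree two. By Jensen's inequality,
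\[
F(u_n)\le\ell^2\sum_j\frac{|h_j|}{\ell}F\big(\sgn(h_j)s_{n-j}\big).
\]
Because $\sum_jh_j=0$, the positive and negative taps each carry half of the weight. Summing over $n$ gives
\begin{equation}
\begin{split}
\sum_nF(u_n)&\le\frac G2\sum_n\big(F(s_n)+F(-s_n)\big)\\
&=\frac G2(c_++c_-)\|\bs\|^2 .
\end{split}
\label{eq:jensen}
\end{equation}
Lemma~\ref{lem:twosided} and \eqref{eq:formula} now give $\beta_1\le G/\pi$. Together with (a), this proves $\eta_1=2/\pi$.

Since $\mathbf 1\{x\ge1\}\le x_+^2$, the choice $c_+=1$, $c_-=0$ in \eqref{eq:jensen} gives $\kappa(h)\le G/2$. The word $s_n=(-1)^n/\ell$, $1\le n\le m$, has energy $m/G$ and satisfies $u_n=(-1)^n$ for $L<n\le m$. Letting $m\to\infty$ gives $\kappa(h)=G/2$.

\textit{Part (c):} Fix $\omega_0$ with $\omega_0/(2\pi)$ irrational, and take the narrowband channel
\[
h_j=\frac2M\cos(j\omega_0),\qquad0\le j<M .
\]
Let $B(\omega)=M^{-1}\sum_{j=0}^{M-1}e^{-ij\omega}$, so that $H(\omega)=B(\omega-\omega_0)+B(\omega+\omega_0)$. We have $|B|\le1=B(0)$. As $M\to\infty$, $B\to0$ uniformly outside any neighbourhood of $0$ modulo $2\pi$. In particular $G\ge1-o(1)$, and it suffices to show that $\limsup_M\kappa(h)\le c_*$.

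Given a word $\bs$, define its complex envelope
\[
z_n=\frac2M\sum_{j=0}^{M-1}s_{n-j}e^{-i\omega_0(n-j)} .
\]
Then $u_n=\mathrm{Re}(e^{i\omega_0n}z_n)$. The Fourier transform $S$ of the real word $\bs$ has even modulus, so
\begin{align*}
\|\bz\|^2&=\frac1\pi\int_{-\pi}^{\pi}\big(|B(\omega-\omega_0)|^2+|B(\omega+\omega_0)|^2\big)|S|^2d\omega\\
&\le(2+o(1))\|\bs\|^2,
\end{align*}
uniformly in $\bs$. Telescoping shows that the sequence $(z_{n+1}-z_n)_n$ has norm at most $4\|\bs\|/M$.

Cut the integers into blocks of length $K$, and let $\bar\bz$ replace $\bz$ by its mean on each block. Then
\[
\|\bar\bz\|\le\|\bz\|,\qquad\|\bz-\bar\bz\|\le4K\|\bs\|/M,
\]
the latter by the Cauchy--Schwarz inequality within each block. Fix $0<\delta<1$. If $u_n\ge1$, then either $|z_n-\bar z_n|\ge\delta$ or
\begin{equation}
\mathrm{Re}(e^{i\omega_0n}\bar z_n)\ge1-\delta .
\label{eq:arc}
\end{equation}
The first alternative holds for at most $16K^2\|\bs\|^2/(\delta M)^2$ indices.

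For the second we use Weyl's equidistribution theorem in its uniform form. There are $e_K\to0$ such that every arc of length $2\theta$ contains at most $K(\theta/\pi+e_K)$ of any $K$ consecutive points $n\omega_0$ modulo $2\pi$. Consider a block on which $|\bar z_n|=\varrho$. If $\varrho<1-\delta$, no index satisfies \eqref{eq:arc}. Otherwise put $\cos\theta=(1-\delta)/\varrho$. The number of indices in the block that satisfy \eqref{eq:arc} is at most
\[
K\Big(\frac\theta\pi+e_K\Big)\le\frac{K\varrho^2}{(1-\delta)^2}\Big(\frac{c_*}2+e_K\Big).
\]
Summing over the blocks gives
\[
\kappa(h)\le\frac{(2+o(1))(c_*/2+e_K)}{(1-\delta)^2}+\frac{16K^2}{\delta^2M^2}.
\]
Let $M\to\infty$, then $K\to\infty$, and then $\delta\to0$.
\end{IEEEproof}

\begin{remarks}\end{remarks}
\begin{enumerate}
\item With one comparator, energy is no longer the only resource. On the channel $(1,-1)$, words of length $o(\ln A)$ need $4/\pi$ times the energy of unrestricted words.
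\item By Corollary~\ref{cor:capacity}, the capacity per unit energy of this channel with the best comparator is exactly $2/\pi$ times the unquantized value. The asymmetric levels of \cite{KL} gain nothing here over the sign quantizer.
\end{enumerate}

\subsection{Channels That Admit Lossless Quantization}
Call a real two-sided sequence a \emph{peak sequence} if it is nonzero and periodic, and every frequency in its discrete Fourier expansion belongs to $\Omega$.

\begin{theorem}
\label{thm:lossless}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] $\eta_k=1$ if and only if some peak sequence takes at most $k$ distinct nonzero values.
\item[(b)] Suppose that $\Omega$ contains no rational multiple of $2\pi$. Then the synchronization threshold is strictly below $G/2$ even if $q$ may be any quantizer with $k+1$ Borel cells, the same in every slot.
\end{enumerate}
\end{theorem}

The following lemma shows that a quantizer is nearly lossless only near a few input amplitudes. It is a quantitative relative of the result in \cite{KL} that strong pulses are necessary.

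\begin{lemma}
\label{lem:levels}
For each $k$ there is $c_k>0$ with the following property. For every quantizer $q$ with at most $k+1$ Borel cells, there is a set $\Gamma$, consisting of $0$ and at most $2k+2$ other numbers, such that
\[
D_q(x)\le\frac{x^2}2-c_k\dist(x,\Gamma)^2\qquad\text{for all }x .
\]
For $k$ comparators one may take $\Gamma=\{0,\tau_1,\dots,\tau_k\}$.
\end{lemma}
\begin{IEEEproof}
Let $\nu_x$ be the Gaussian law with mean $x$ and variance $1$, and discard cells of measure zero. For a general quantizer, let $\Gamma$ consist of $0$ and the numbers $\pm\gamma_C$, where $\gamma_C=\sqrt{2\ln(1/\nu_0(C))}$ for each cell $C$. By reflection we may assume $x>0$. Put $d=\dist(x,\Gamma)\le x$.

Let $Y\sim\nu_x$. When $Y$ lies in the cell $C$, put
\[
R=xY-\frac{x^2}2-\ln\frac{\nu_x(C)}{\nu_0(C)} .
\]
Then $\Ex R=x^2/2-D_q(x)$ and $\Ex e^{-R}=1$. Hence
\begin{equation}
\frac{x^2}2-D_q(x)=\Ex\rho(R),\qquad\rho(t)=e^{-t}-1+t\ge0 .
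\label{eq:rho}
\end{equation}
We keep only the contribution of $Y\in J=[x,x+1]$, where the density of $Y$ is at least $\phi(1)$. Let $d_0$ be a large constant depending only on $k$.

Suppose first that $d\le d_0$. We can write $R=x(Y-y_C)$, with one number $y_C$ for each cell. At least half of $J$ is at distance at least $1/(4k+4)$ from all these numbers. For $t\ge0$, the function $\rho$ is increasing and $\rho(-t)\ge\rho(t)$. So \eqref{eq:rho} is at least
\[
\tfrac12\phi(1)\,\rho\big(d/(4k+4)\big).
\]
On $[0,d_0]$ this is at least a positive constant times $d^2$.

Now suppose that $d>d_0$. On $J\cap C$ we have
\begin{equation}
R\ge\frac{x^2}2-\ln\frac1{\nu_0(C)} .
\label{eq:Rlower}
\end{equation}
For comparators, a single cell $C$ contains $(x-d,x+d)$, and hence $J$. It satisfies $\nu_0(C)\ge\phi(x-d+1)$. Thus $R\ge(d-1)^2/2-1$ throughout $J$.

For a general quantizer, each cell has either $\gamma_C\le x-d$ or $\gamma_C\ge x+d$. In the first case, \eqref{eq:Rlower} gives $R\ge d^2/2$ on $J\cap C$. In the second, the Lebesgue measure of $J\cap C$ is at most
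\[
\nu_0(C)/\phi(x+1)\le\sqrt{2\pi}\,e^{-(d-1)^2/2}.
\]
For large $d_0$, the cells of the second kind cover at most half of $J$.

For either type of quantizer, we conclude that $\rho(R)\ge R-1\ge d^2/4$ on at least half of $J$. So \eqref{eq:rho} is at least $\phi(1)d^2/8$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lossless}]
\textit{Sufficiency:} Let $\zeta$ be a peak sequence with at most $k$ nonzero values. Divide each of its Fourier coefficients by the corresponding value of $H$. This gives a real periodic input with response $\zeta$, whose mean power is $1/G$ times that of $\zeta$.

Let the word be $m$ periods of this input, multiplied by $a$. For each nonzero value $\gamma$ of $\zeta$, place a level at $(1-\delta)a\gamma$, where $0<\delta<1$. Keeping only that comparator, we get
\[
D_q(a\gamma)\ge\Phi(\delta a|\gamma|)\,\frac{(1-\delta)^2a^2\gamma^2}2-\ln2 .
\]
The response agrees with $a\zeta$ over the length of the word, except in the first $L$ positions. In \eqref{eq:formula}, let $a\to\infty$, then $m\to\infty$, and then $\delta\to0$. This gives $\beta_k\geq G/2$.

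\textit{Necessity:} The converse \eqref{eq:fano} holds for Borel quantizers too. Suppose that the supremum in \eqref{eq:formula} equals $G/2$. We construct a peak sequence with at most $k'$ nonzero values, where $k'=k$ for comparators and $k'=2k+2$ for Borel quantizers. This proves (a). It also proves (b), because the frequencies of a periodic sequence are rational multiples of $2\pi$.

Let $g$ be the finitely supported real filter with frequency response $G-|H|^2$. If $g=0$, a constant sequence is a peak sequence, so assume $g\ne0$. Take a maximizing sequence of pairs $(q,\bs)$. For each pair, round every $u_n$ to a nearest point $z_n$ of the set $\Gamma$ in Lemma~\ref{lem:levels}. Then $\bz$ is finitely supported, has at most $k'$ nonzero values, and satisfies
\[
\sum_nD_q(u_n)\le\tfrac12\|\bu\|^2-c_k\|\bu-\bz\|^2 .
\]
Divide $\bs$, $\bu$ and $\bz$ by $\|\bs\|$. Since $\|\bu\|^2\le G$, it follows that $\|\bu\|^2\to G$ and $\|\bu-\bz\|\to0$. By Parseval's identity,
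\[
\|g*\bu\|^2\le G^2(G-\|\bu\|^2)\to0 .
\]
Hence $\|g*\bz\|\le\varepsilon\|\bz\|$ for positive numbers $\varepsilon\to0$.

The nonzero values of $\bz$ may have very different sizes, so we must choose where to normalize it. Put
\[
W_n=\sum_j2^{-|j|}\big(z_{n+j}^2+\varepsilon^{-2}(g*\bz)_{n+j}^2\big).
\]
Then $\sum_nW_n\le6\|\bz\|^2$, so some $n$ has $z_n\ne0$ and $W_n\le6z_n^2$. The sequence $\zeta_j=z_{n+j}/z_n$ satisfies
\[
\zeta_0=1,\qquad\zeta_j^2\le6\cdot2^{|j|},\qquad(g*\zeta)_j^2\le6\cdot2^{|j|}\varepsilon^2 .
\]
By a diagonal argument, a subsequence of these sequences converges pointwise. Its limit $\zeta^*$ has $\zeta^*_0=1$ and $g*\zeta^*=0$. The limit has at most $k'$ distinct nonzero values, since any $k'+1$ such values would already be distinct and nonzero in the approximants.

The equation $g*\zeta^*=0$ is a nontrivial finite linear recurrence. So a sufficiently long window of $\zeta^*$ determines the sequence in both directions. Only finitely many such windows are possible, so two of them coincide and $\zeta^*$ is periodic. Finally, $g*\zeta^*=0$ forces $G-|H|^2$ to vanish at every frequency of $\zeta^*$. Thus $\zeta^*$ is a peak sequence.
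\end{IEEEproof}

\begin{corollary}
\label{cor:dichotomy}
The conditions $\eta_1=1$, $\eta^{\fin}=1$ and $0\in\Omega$ are equivalent. Moreover, $\eta_k=1$ for some finite $k$ if and only if $\Omega$ contains a rational multiple of $2\pi$.
\end{corollary}
\begin{IEEEproof}
If $0\in\Omega$, long constant words with $s_n=1/H(0)$ give $\kappa(h)\ge G$ in \eqref{eq:kappa}. Hence $\eta^{\fin}=1$, which implies $\eta_1=1$. If $\eta_1=1$, some peak sequence has a single nonzero value. Its mean is nonzero, so $0\in\Omega$.

If $\omega\in\Omega$ is a rational multiple of $2\pi$, then $\cos(\omega n)$ is a peak sequence with finitely many values. The converse is Theorem~\ref{thm:lossless}(b).
\end{IEEEproof}

\begin{remarks}\end{remarks}
\begin{enumerate}
\item Suppose that the only peak frequencies are $\pm2\pi j/p$, with $j$ and $p$ coprime. A peak sequence is then a sinusoid, which takes each value at most twice per period. Lossless synchronization needs at least $p/2-1$ comparators, and $\lfloor p/2\rfloor+1$ suffice. In particular, two suffice for $h=(1,-1)$.
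\item For $h=(2,1,-1)$ we have $|H(\omega)|^2=10+2\cos\omega-8\cos^2\omega$, which peaks where $\cos\omega=1/8$. If $\omega$ were a rational multiple of $2\pi$, then $2\cos\omega=1/4$ would be an algebraic integer, which it is not. On this three-tap channel, every fixed number of quantizer cells therefore incurs a positive energy penalty.
\end{enumerate}

\section{Conclusion}
For real Gaussian channels with known finite impulse response and slot-independent levels, the hard-decision result of \cite{SJR} extends exactly to the channels whose gain peaks at frequency zero. The worst-case penalty of one comparator is $\pi/2$ for unrestricted words and $1/c_*$ for words of bounded length. A finite number of comparators can remove the penalty precisely when some peak frequency is a rational multiple of $2\pi$. We have not determined the worst-case penalty for two or more comparators, for one-bit quantizers with arbitrary cells, or for word lengths that are a given multiple of $\ln A$.

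\end{document}
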